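# GEM: Worst-Case Information Flow Control for LLMs by Geometric Erasure

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometric Information Flow (GIF) measures how strongly a prompt span influences a large language model. Its guarantee covers one output token under a vanishing Gaussian perturbation. Security policies must also cover real tokens, adversarial inputs and whole agent trajectories.

We present the *Geometric Erasure Monitor* (GEM), which turns local sensitivity into such a guarantee using only likelihood evaluations. Given parameters $s\ge1$ and $\delta\in(0,1)$, GEM limits the maximal leakage from a token span to an entire transcript to $\tilde O(s/\delta)$ nats. This holds for every model and every adaptive environment, over all inputs. If benign inputs have independent tokens and the model's average total influence on them is at most $s$, then GEM leaves a benign run unchanged with probability at least $1-\delta$. On benign inputs it uses $\tilde O(s/\delta)$ expected forward passes per action. Span length, vocabulary size and the number of actions enter these bounds only logarithmically.

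Under the same benign-input assumptions, one invocation can be split between a quarantined party and a privileged party joined by $\tilde O(s^2/\delta^2)$ bits. The split uses polynomially many model calls and has total variation error at most $\delta$.

Finally, consider black-box mechanisms on $n$ uniform binary tokens with budget at most $n/16-2$. Preserving all models of influence $s\le n$ requires $\Omega(s/\log s)$ queries. Exponentially many are required if the queries are non-adaptive, or if influence is replaced by true leakage.

## 1. Introduction

An LLM agent reads private or untrusted text and then acts. Forbidding all dependence of its actions on that text would make it useless. Quantitative information flow control (IFC) instead allows a limited amount of dependence.

An enforcement mechanism for such a policy should be *sound*, so that the limit holds whatever the model and the attacker do. It should be *transparent*, so that agents with little flow run undisturbed. It should also be cheap.

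**Limitations of existing approaches.** Štorek, Holzer, Zhang and Jana [1] propose local geometry as the basis for such a mechanism. Their GIF score bounds the information that the next token carries about a Gaussian embedding perturbation of variance $\tau$, up to $o(\tau)$. Replacing a token is not a small perturbation, and a token with a negligible score can decide the output [2]. Classical inequalities bound mutual information by Fisher information at finite scale [3], [4]. But they average over a prior, and an attacker need not draw inputs from that prior.

A second approach compares the model with a reference run on a redacted or public context [5]–[8]. This is sound for every input. However, it charges for everything that the reference fails to predict, which can be arbitrarily more than the input reveals.

**Our approach.** Before releasing an action, GEM tries to erase the span. It repeatedly overwrites a small random part, and keeps a change only if the transcript stays about as likely as before. If enough changes are kept, the transcript is explained by random filler and a short list of decisions. It therefore cannot carry much information about the span.

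The difficulty is to show that erasure succeeds, since it must travel far through a model about which nothing global is known. The key fact is that *one step certifies all steps*. On benign inputs, it is unlikely that one small resampling preserves the transcript and yet the full erasure fails. This holds for every model.

**Results.** Let $n$ be the span length, $V$ the vocabulary size and $N$ the number of actions. The notation $\tilde O$ hides factors polylogarithmic in $n,V,N$ and $1/\delta$. We make the following contributions.

- **Enforcement over real tokens.** GEM is sound on all inputs with budget $O\big((s/\delta)\log(nV)\log(2N/\delta)\big)$. For independent benign tokens and average influence at most $s$, it intervenes with probability at most $\delta$ (Theorem 3.6, Corollary 4.1).
- **Two runs for random secrets.** If the secret really is drawn from the benign law, one extra run of the model bounds the guessing probability for the whole trajectory (Corollary 4.2).
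- **An isolation boundary.** For independent benign tokens, every low-influence invocation can be efficiently simulated by a party that receives only $\tilde O(s^2/\delta^2)$ bits about the span (Theorem 4.5).
- **Near-optimality.** For one action, GEM's number of passes is optimal among black-box mechanisms up to logarithmic factors, at constant $\delta$. Enforcing true leakage transparently takes exponentially many passes (Theorem 5.1).

## 2. A Motivating Example

Consider a stylized claims agent with greedy decoding. It reads a long customer file and sends one of $2^k$ long form letters. The letter is determined by $k$ binary fields, whose locations the monitor does not know. The true flow is at most $k$ bits.

A redacted reference has no reason to produce the right letter, and random files need about $2^k$ tries to reproduce it. GEM instead overwrites about a $1/k$ fraction of the file at a time. A constant fraction of these changes preserve the letter. After $\tilde O(k)$ steps, GEM holds a file that is almost entirely filler and yields the same letter. It releases the letter.

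Now suppose that a rare trigger phrase makes the same agent output an encoding of the whole file. The average influence is essentially unchanged. The Jacobian at the triggered prompt may even be zero. Yet no substantially overwritten file reproduces this output, so erasure fails and the action is blocked. GEM does not need to recognize the trigger or the encoding.

## 3. Theory

We fix notation (§3.1), state the enforcement problem (§3.2), define the monitor (§3.3) and prove its guarantees (§3.4). Logarithms are natural unless marked otherwise.

### 3.1. Notation and Preliminaries

**The agent.** The labeled span is an input $x\in\mathcal X$, fixed before the run. In each of $N$ rounds, an environment supplies an observation and the model samples an action from a finite set. An action may be a token, a message or a tool call.

The environment may depend arbitrarily on earlier actions, but has no other access to $x$. We fix its coins. Our soundness bounds hold for each fixing, and our other bounds can be averaged over the coins.

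Write $h_t=(y_1,\dots,y_t)$ for the first $t$ actions. Let $P_x$ be the law of $h_N$ on input $x$, and let $P_x(h)$ be the probability that the transcript begins with $h$. For a law $\mu$ on inputs, put $P_\mu=\int P_x\,d\mu(x)$.

A *pass* evaluates $P_z(h)$ for one input $z$ and the actual prefix $h$. This is one teacher-forced evaluation on the recorded observations, so no tool is called again. Under greedy decoding, $P_z(h)\in\{0,1\}$.

**Hellinger distance.** We write
$$H^2(P,Q)=\sum_y\big(\sqrt{P(y)}-\sqrt{Q(y)}\big)^2 .$$
The function $H$ is a metric. Its square is convex, satisfies data processing, and is at most $\mathrm{KL}(P\Vert Q)$.

**Lemma 3.1 (Uniform agreement).** *Let $P,Q$ be laws on sequences of a fixed length. Under $P$, the probability that $Q(h_t)/P(h_t)\notin[\frac12,2]$ for some $t$ is at most $12H^2(P,Q)$.*

*Proof.* Stop the sequence at the first such $t$, and let $\mathcal S$ be the set of prefixes at which this happens. Data processing gives
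$$H^2(P,Q)\ge\sum_{h\in\mathcal S}P(h)\Big(1-\sqrt{Q(h)/P(h)}\Big)^2\ge(1-2^{-1/2})^2\sum_{h\in\mathcal S}P(h).$$
The constant exceeds $1/12$. ∎

**Token influence.** Suppose that $\mathcal X=[V]^n$ with $V\ge2$, and that $X\sim\mu=\mu_1\otimes\dots\otimes\mu_n$. Let $X^{(i)}$ be $X$ with token $i$ redrawn from $\mu_i$. The *total influence* is
$$\mathrm{Inf}=\sum_{i=1}^n\mathbb E\,H^2(P_X,P_{X^{(i)}}).$$
For a smooth family with Fisher matrix $M$, one has $H^2(P_x,P_{x+u})=\frac14u^\top Mu+o(\|u\|^2)$. Thus $\mathrm{Inf}$ is the token-level, whole-transcript counterpart of the trace score computed in [1].

### 3.2. Problem Formulation

A monitor sees $x$ and each proposed action. It either releases the action or halts the run. The observer's *view* is the released prefix, including its length. Running time is not part of the view. Let $Q_x$ be the law of the view.

> **Soundness and transparency.** A monitor is *$B$-sound* if, for every model and environment,
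> $$\sum_v\sup_xQ_x(v)\le e^B .$$
> It is *$\delta$-transparent* for a given model, environment and benign input law $\mu$ if it halts with probability at most $\delta$ when $X\sim\mu$.

Soundness says that the maximal leakage is at most $B$ [9], [10]. Under any prior, the mutual information is then at most $B$. The probability of guessing any function of the input grows by at most a factor $e^B$. The law $\mu$ plays no role in this requirement.

### 3.3. The Erasure Monitor

**Definition 3.2 (Resampler).** A *resampler* is a Markov kernel $T$ on $\mathcal X$ that is reversible with respect to $\mu$. It is *$(a,\Lambda)$-erasing* on a set $\mathcal X_0\subseteq\mathcal X$ if some probability law $\tilde\mu$ satisfies
$$T^a(x,\cdot)\le e^\Lambda\tilde\mu\qquad\text{for all }x\in\mathcal X_0 .$$
The *energy* of the agent is $\mathcal E=\mathbb E\,H^2(P_X,P_{X'})$, where $X\sim\mu$ and $X'\sim T(X,\cdot)$.

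Being erasing is a property of the noise alone and does not involve the model.

Say that inputs $z,z'$ *agree on $h$* if $P_z(h)>0$ and $P_{z'}(h)/P_z(h)\in[\frac12,2]$. This relation is symmetric. Fix an integer $K\ge a$.

**Definition 3.3 (Erasure walk).** Given $x$ and $h$, start at $z=x$ and repeat the following at most $K$ times.

1. Propose $z'\sim T(z,\cdot)$.
2. If $z,z'$ agree on $h$, accept with probability $\min\{1,P_{z'}(h)/P_z(h)\}$. Otherwise reject.
3. On acceptance, set $z=z'$.

The walk *succeeds* at its $a$-th acceptance and returns its current state $Z$. If there are fewer than $a$ acceptances, it *fails*.

> **The monitor GEM.** Halt at once if $x\notin\mathcal X_0$. Draw one *shadow* $X'\sim T(x,\cdot)$. In round $t$, test whether $x$ and $X'$ agree on $h_t$. If they do, run a fresh erasure walk on $(x,h_t)$. Release $y_t$ if the test passes and the walk succeeds. Otherwise halt.

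We write GEM$^-$ for the monitor that performs only the shadow test.

### 3.4. Soundness and Transparency

**Proof story.** Soundness is a counting argument: a walk that selects $a$ out of $K$ proposals can bias its endpoint only by a bounded factor. Transparency uses the fact that a benign input is an exact sample from the posterior given its own transcript. The walk preserves this posterior. Once the start is weighted by its chance of moving, every later step is as easy as the first.

**Lemma 3.4 (Erasure is a certificate).** *Let $T$ be $(a,\Lambda)$-erasing on $\mathcal X_0$, and put $b=a\log(2eK/a)+\Lambda$. For every model, every $x\in\mathcal X_0$ and every $h$,*
$$P_x(h)\cdot\Pr[\text{the walk on }(x,h)\text{ succeeds}]\le e^bP_{\tilde\mu}(h).$$

*Proof.* Fix $S\subseteq[K]$ of size $a$. Write the probability that the accepted proposals are exactly those in $S$, and that $Z$ lies in a given set, as an iterated integral. Bound every acceptance and rejection probability by one. Rejections do not change the state, so what remains is $T^a(x,\cdot)$. Summing over $S$ gives
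$$\Pr[\text{success},\ Z\in\cdot\,]\le\binom Ka e^\Lambda\tilde\mu .$$
Each accepted proposal lowers the likelihood by at most a factor of two. Hence $P_x(h)\le2^aP_Z(h)$ on success. Integrate this inequality and use $\binom Ka\le(eK/a)^a$. ∎

For $P_\mu(h)>0$, let $\nu_h(dx)=P_x(h)\mu(dx)/P_\mu(h)$ be the posterior.

**Lemma 3.5 (One step certifies all steps).** *Let $X\sim\nu_h$. Given $X$, independently draw a shadow $X'$ and run the walk on $(X,h)$. Let $A$ be the event that $X,X'$ agree on $h$. For every model:*

1. *$\mathbb E[\mathbf 1_A\cdot\text{number of proposals}]\le2a$;*
2. *$\Pr[A,\ \text{failure}]\le2a/K$;*
3. *$\Pr[A,\ \text{success},\ Z\in\cdot\,]\le2\nu_h$.*

*Proof.* *Step 1 (an invariant measure).* Let $J(x,dz)$ be the probability of proposing and accepting $z$ from $x$. Put $\alpha(x)=J(x,\mathcal X)$. The measure
$$\nu_h(dx)J(x,dz)=\mu(dx)T(x,dz)\,\frac{\min\{P_x(h),P_z(h)\}}{P_\mu(h)}\,\mathbf 1[x,z\text{ agree on }h]$$
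is symmetric, so both of its marginals equal $\alpha\nu_h$. Therefore the chain of accepted states, whose kernel is $J/\alpha$ on $\{\alpha>0\}$, preserves the finite measure $\alpha\nu_h$.

*Step 2 (waiting times).* Remove the cap $K$ and start the walk from the measure $\alpha\nu_h$. After any fixed number of acceptances, the state still has measure $\alpha\nu_h\le\nu_h$. From state $z$, the next acceptance takes $1/\alpha(z)$ proposals on average. Each waiting time thus has integral
$$\int_{\alpha>0}\alpha^{-1}\,\alpha\,d\nu_h\le1 .$$
So the time to reach $a$ acceptances has integral at most $a$. By Markov's inequality, it exceeds $K$ on a set of measure at most $a/K$.

*Step 3 (the shadow).* An agreeing proposal is accepted with probability at least $\frac12$. Hence $\Pr[A\mid X=x]\le2\alpha(x)$, and the law of $X$ restricted to $A$ is at most $2\alpha\nu_h$. The walk is independent of $A$ given $X$, so all three claims follow from Step 2. ∎

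**Theorem 3.6 (Main theorem).** *Let $T$ be a resampler for $\mu$ that is $(a,\Lambda)$-erasing on $\mathcal X_0$. Let $K\ge a$, and put*
$$b=a\log(2eK/a)+\Lambda,\qquad\gamma=2aN/K+\mu(\mathcal X\setminus\mathcal X_0).$$
*The following hold for every model and environment.*

1. ***Soundness.*** *For every input $x$ and prefix $h$,*
$$\Pr[\text{GEM releases }h\mid x]\le e^bP_{\tilde\mu}(h).\tag{1}$$
*In particular, GEM is $(b+\log(N+1))$-sound.*
2. ***Transparency.*** *For $X\sim\mu$, GEM and GEM$^-$ can be coupled so that their views differ with probability at most $\gamma$. Moreover, GEM halts with probability at most $12\mathcal E+\gamma$.*
3. ***Cost.*** *GEM uses at most $K+1$ extra passes per action. For $X\sim\mu$, it uses at most $2a+1$ in expectation.*

*Proof.* Releasing a nonempty prefix $h$ requires that the model generate $h$ and that the walk on $h$ succeed. So (1) follows from Lemma 3.4; it is trivial for the empty prefix. For each of the $N+1$ possible lengths, the values $P_{\tilde\mu}(h)$ sum to one. This proves part 1.

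For the other parts, generate $X$, the shadow and the full unmonitored transcript. Run an independent walk for every $t$, whether or not the monitor would reach round $t$. Given $h_t=h$, the input has law $\nu_h$. The shadow and the $t$-th walk are then distributed as in Lemma 3.5.

The two views differ only if $X\notin\mathcal X_0$, or if in some round the shadow agrees and the walk fails. By Lemma 3.5(2) and a union bound, this has probability at most $\gamma$.

Apply Lemma 3.1 conditionally on $(X,X')$. It shows that the shadow disagrees in some round with probability at most $12\mathcal E$. This proves part 2.

A walk is executed only when the shadow agrees, and each proposal costs one pass. Part 3 follows from Lemma 3.5(1). ∎

**Remark (Integrity).** Fix any set of forbidden actions, and sum (1) over the prefixes that end with the first forbidden action. No choice of span makes the release of a forbidden action more than $e^b$ times as likely as its occurrence in the unmonitored agent on filler drawn from $\tilde\mu$.

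**Remark (Surrogates).** Lemma 3.4 uses the acceptance rule only through the inequality $P_x(h)\le2^aP_Z(h)$. A small surrogate model may therefore make all acceptance decisions, provided that one pass of the target model checks this inequality at the end. Soundness then holds however poor the surrogate is. We do not claim transparency for this variant.

## 4. Implementation

We instantiate the resampler for tokens (§4.1) and for the embedding perturbations of [1] (§4.2). We then use erasure to build an isolation boundary (§4.3). Throughout, $s\ge1$ and $0<\delta<1$.

### 4.1. Discrete Tokens

Let $\mu$ be any product law on $[V]^n$, and take $\mathcal X_0=\mathcal X$. Let $T$ redraw each token $i$ from $\mu_i$ independently with probability $\varepsilon$. This kernel is reversible. Set
$$\varepsilon=\frac\delta{24s},\qquad a=\Big\lceil\frac{\log(nV)}\varepsilon\Big\rceil,\qquad K=\Big\lceil\frac{4aN}\delta\Big\rceil.\tag{2}$$

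**Corollary 4.1 (Enforcement over tokens).** *With these parameters, GEM is $B$-sound for*
$$B=a\log(28N/\delta)+1+\log(N+1).$$
*It is $\delta$-transparent under the product law $\mu$ whenever $\mathrm{Inf}\le s$. For $X\sim\mu$, it uses $O((s/\delta)\log(nV))$ expected passes per action.*

*Proof.* *Erasure.* After $a$ steps of $T$, each position is untouched independently with probability $\eta=(1-\varepsilon)^a\le1/(nV)$. Therefore
$$T^a(x,z)\le\prod_i\big(\eta+(1-\eta)\mu_i(z_i)\big).$$
The right side does not depend on $x$, and its total mass is at most $(1+\eta V)^n\le e$. So $T$ is $(a,1)$-erasing.

*Energy.* Let $\Phi(x)=(\sqrt{P_x(h_N)})_{h_N}$, so that $H^2(P_x,P_z)=\|\Phi(x)-\Phi(z)\|^2$. Write $\Phi=\sum_{S\subseteq[n]}\Phi_S$ for its orthogonal Efron–Stein decomposition [11]. The kernel $T$ multiplies $\Phi_S$ by $(1-\varepsilon)^{|S|}$. Thus
$$\mathcal E=2\sum_S\big(1-(1-\varepsilon)^{|S|}\big)\mathbb E\|\Phi_S\|^2\le2\varepsilon\sum_S|S|\,\mathbb E\|\Phi_S\|^2=\varepsilon\,\mathrm{Inf}.$$

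If $\mathrm{Inf}\le s$, then $12\mathcal E\le\delta/2$. Also $\gamma\le\delta/2$ and $2eK/a\le28N/\delta$. Apply Theorem 3.6. ∎

When the secret is known to be random, the walk is needed only in the analysis.

**Corollary 4.2 (Two runs).** *Let $X$ be drawn from the product law $\mu$, and let $\varepsilon,a$ be as in (2). Suppose that a function of $X$ can be guessed a priori with probability at most $p$. For every model, environment and $\beta\in(0,1)$, it can be guessed from the view of GEM$^-$ with probability at most*
$$\beta+e(N+1)(17N/\beta)^a\,p .$$
*GEM$^-$ uses one additional run of the model, and is $\delta$-transparent whenever $\mathrm{Inf}\le s$.*

*Proof.* Compare with GEM for $K=\lceil2aN/\beta\rceil$. The views differ with probability at most $\beta$, and $2eK/a\le17N/\beta$. Soundness of GEM gives the bound. The shadow's likelihood is updated incrementally along the transcript, and the shadow test fails with probability at most $12\mathcal E$. ∎

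**Remark (Correlated text).** Theorem 3.6 does not require independence; it applies to any benign law with an erasing resampler. Alternatively, suppose that benign text is generated from independent finite seeds, and that the monitor can sample the seeds given the text. Corollary 4.1 then applies to the model composed with the generator, rejecting inputs outside the generator's range. In that case $s$ must bound the influence of the seeds, which may be much larger than that of the tokens.

### 4.2. Embeddings and the GIF Score

Now let the span embedding be a fixed base point plus $\sqrt\tau\,x$, where $x\in\mathbb R^D$ and $\mu=\mathcal N(0,I)$. The scale $\tau>0$ is arbitrary. For transparency, assume that boundedly many tokens are sampled by softmax from continuously differentiable logits.

Let $M_j$ be the Fisher pullback of [1] for the $j$-th generated token, evaluated at the perturbed span and the sampled prefix. This is the Fisher matrix of that token's law with respect to the span embedding. Put
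$$\bar M=\tau\,\mathbb E\sum_jM_j .$$
The chain rule for Fisher information gives $\bar M=4\,\mathbb E[(\nabla\Phi)^\top\nabla\Phi]$, where $\nabla\Phi$ is the Jacobian of $\Phi$.

**Corollary 4.3 (Enforcing the GIF score).** *Fix a matrix $G\succeq0$ with $\frac12\log\det(I+G)\le s$, and a radius $R\ge\sqrt{3D/\delta}$. There is an instance of GEM with $\mathcal X_0=\{\|x\|\le R\}$ that is*
$$O\big((s/\delta)\log R\,\log(2N/\delta)\big)\text{-sound}.$$
*For $X\sim\mu$, it uses $O((s/\delta)\log R)$ expected passes per action. It is $\delta$-transparent for every model as above with*
$$\tfrac12\operatorname{tr}\big((I+G)^{-1}\bar M\big)\le s.\tag{3}$$

For $G=0$, condition (3) bounds the accumulated trace score. It also holds whenever $\bar M\preceq G$, because $\lambda/(1+\lambda)\le\log(1+\lambda)$. So either score of [1], accumulated and averaged in this way, can serve as the policy.

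*Proof.* Work in an eigenbasis of $G$, with eigenvalues $\lambda_i$. Put $\varepsilon=\delta/(36s)$ and $\rho_i=e^{-\varepsilon/(1+\lambda_i)}$. Let $T$ send $x_i$ to $\rho_ix_i+\sqrt{1-\rho_i^2}\,\xi_i$, with independent standard Gaussians $\xi_i$. Take $a=\lceil8\varepsilon^{-1}\log R\rceil$ and $K=\lceil6aN/\delta\rceil$.

*Energy.* Expand $\Phi=\sum_k\Phi_k$ in Hermite polynomials, over multi-indices $k$. Using $\sum_kk_i\,\mathbb E\|\Phi_k\|^2=\mathbb E\|\partial_i\Phi\|^2$ and (3),
$$\mathcal E=2\sum_k\Big(1-\prod_i\rho_i^{k_i}\Big)\mathbb E\|\Phi_k\|^2\le2\varepsilon\sum_i\frac{\mathbb E\|\partial_i\Phi\|^2}{1+\lambda_i}\le\varepsilon s .$$
Also $\mu(\|x\|>R)\le D/R^2\le\delta/3$. Hence $12\mathcal E+\gamma\le\delta$.

*Erasure.* After $a$ steps, coordinate $i$ has law $\mathcal N(\rho_i^ax_i,1-\rho_i^{2a})$. The supremum of its density over $|x_i|\le R$ has integral
$$1+\frac{2R\rho_i^a}{\sqrt{2\pi(1-\rho_i^{2a})}}\le1+\frac R{\sqrt{e^{2a\varepsilon/(1+\lambda_i)}-1}} .$$
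If $\lambda_i\le1$, this is at most $1+R^{-2}$. If $\lambda_i>1$, it is at most $2R\sqrt{1+\lambda_i}$, and there are at most $2s/\log2\le3s$ such indices. Multiplying these bounds gives $\Lambda\le1+s+3s\log(2R)$. Apply Theorem 3.6. ∎

### 4.3. An Explicit Isolation Boundary

Dual-model architectures keep untrusted text away from the component that acts [12], [13]. We now show that every low-influence invocation can be given such a boundary while approximately preserving its output law.

Consider one invocation that generates $N$ tokens from $[V]$, with no intervening environment. A *sender* holds $x$ and a *receiver* does not. They share random coins, and both can sample from the model and evaluate its likelihoods. The sender transmits one message, and the receiver produces the output.

We first bound the true flow by the influence.

**Lemma 4.4.** *For a product law $\mu$, $X\sim\mu$ and $Y\sim P_X$,*
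$$I(X;Y)\le1+(2+2\log(nV))\,\mathrm{Inf}.$$

*Proof.* Independence and the chain rule give $I(X;Y)\le\sum_iI(X_i;Y\mid X_{-i})$. Fix $i$ and $X_{-i}$. Let $P^v$ be the output law when $X_i=v$, and let $\bar P=\sum_v\mu_i(v)P^v$. The conditional information is $\sum_v\mu_i(v)\mathrm{KL}(P^v\Vert\bar P)$, and $P^v\le\bar P/\mu_i(v)$.

A token with $\mu_i(v)<(nV)^{-2}$ contributes at most
$$\mu_i(v)\log(1/\mu_i(v))\le\sqrt{\mu_i(v)}\le1/(nV).$$
These terms total at most one over all $i$ and $v$.

For the other tokens, use the inequality $\mathrm{KL}(P\Vert Q)\le(2+\log c)H^2(P,Q)$, which holds whenever $P\le cQ$ [14]. By convexity, $H^2(P^v,\bar P)\le\sum_{v'}\mu_i(v')H^2(P^v,P^{v'})$. Averaging and summing over $i$ proves the claim. ∎

**Theorem 4.5 (Efficient isolation).** *For every product law $\mu$ on $[V]^n$, there is a protocol whose message has the fixed length*
$$W=O\big((s/\delta)^2\log^2(nV)\log^3(2N/\delta)\big)$$
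*and which makes $\mathrm{poly}(N,s,1/\delta,\log(nV))$ model calls. Whenever $\mathrm{Inf}\le s$ and $X\sim\mu$, the receiver's output $\hat Y$ makes $(X,\hat Y)$ within total variation $\delta$ of $(X,Y)$.*

The message length limits leakage to $W$ bits on every input, even if the sender is compromised.

*Proof.* We obtain error $4\delta$ and then rescale $\delta$. Pad the output so that $N$ is a power of two, and put $\ell=1+\log_2N$. Treat each token as an action and use the parameters (2).

*Step 1 (blocks).* For $0<u<N$, let $J_u=\{u+1,\dots,u+2^j\}$, where $2^j$ is the largest power of two dividing $u$. Let $J_0=\{1,\dots,N\}$. Intervals of equal length are disjoint, so each position lies in at most $\ell$ intervals. Write $P_z^u$ for the conditional law of the tokens in $J_u$, given $h_u$, on input $z$.

Suppose that both parties know $h_u$. The sender runs a walk on $(X,h_u)$ and aborts if it fails. Otherwise it transmits the endpoint $Z_u$, followed by a *block* of new tokens. The block is distributed as a sample of $P_X^u$, stopped at the end of $J_u$ or at an *exit*, whichever comes first. An exit is the first token after which the prefix likelihood ratio $P_{Z_u}^u/P_X^u$ lies outside $[\frac12,2]$. The protocol repeats from the new position.

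*Step 2 (transmitting an endpoint).* The shared coins specify the positions and replacement tokens of all $K$ proposals, independently for each $u$. The sender transmits the set $S$ of accepted proposals. It also transmits its own tokens at the positions that $S$ leaves untouched.

For a fixed $S$, at least $r$ positions are untouched with probability at most $(n\eta)^r\le V^{-r}$. Take
$$r=\Big\lceil\log_V\Big(N\binom Ka\Big/\delta\Big)\Big\rceil .$$
By a union bound over $u$ and $S$, fewer than $r$ positions are untouched in every case, except with probability $\delta$. Abort if a walk leaves $r$ or more. An endpoint then costs $O(a\log(2N/\delta))$ bits.

*Step 3 (transmitting a block).* Abbreviate $P=P_X^u$ and $Q=P_{Z_u}^u$. Write a possible block as $wv$, where $v$ is its last token. Then $P(w)\le2Q(w)$, and the values $P(wv)$ sum to one over all possible blocks.

Fresh shared coins specify independent candidates $w$. Each has a uniform length in $\{0,\dots,|J_u|-1\}$ and is sampled from $Q$. The sender rejects a candidate with $P(w)=0$. Otherwise it privately draws $v\sim P(\cdot\mid w)$. If $wv$ is a possible block, it accepts with probability $P(w)/(2Q(w))$; if not, it rejects.

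A trial accepts a given block $wv$ with probability exactly $P(wv)/(2|J_u|)$. So the first accepted block has the required law, and its index has mean at most $2N$. The sender transmits this index and $v$.

Abort if an index exceeds $2N^2/\delta$. There are at most $N$ blocks, so this has total probability at most $\delta$. A block then costs $O(\log(NV/\delta))$ bits.

*Step 4 (an ideal experiment).* Draw $X\sim\mu$, a shadow $X'$ and $Y\sim P_X$. Run an independent walk on $(X,h_u)$ for every $u<N$, and cut $Y$ into blocks by the rule of Step 1. Block boundaries are stopping times, and Step 3 is exact. Hence, apart from the caps in Steps 2 and 3, the protocol has the law of this experiment until a walk fails.

Let $\mathcal G$ be the event that the shadow agrees on all prefixes and all walks succeed. The proof of Theorem 3.6, with the parameters (2), gives $\Pr[\mathcal G]\ge1-\delta$.

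*Step 5 (counting exits).* For every $u$, whether or not a block starts there, let $E_u$ be the following event: the shadow agrees on $h_u$, the walk on $h_u$ succeeds, and the ratio $P_{Z_u}^u/P_X^u$ exits within $J_u$.

Put $\bar P^u=\int P_x^u\,d\nu_{h_u}(x)$. Given $X,X',h_u$ and $Z_u$, Lemma 3.1 bounds the exit probability by
$$12H^2(P_X^u,P_{Z_u}^u)\le24H^2(P_X^u,\bar P^u)+24H^2(P_{Z_u}^u,\bar P^u).$$
Given $h_u$, the law of $X$ is $\nu_{h_u}$. By Lemma 3.5(3), the law of $Z_u$ restricted to agreement and success is at most $2\nu_{h_u}$. Therefore
$$\Pr[E_u]\le72\,\mathbb E\,H^2(P_X^u,\bar P^u)\le72\,I(X;Y_{J_u}\mid h_u).$$
The chain rule gives $\sum_u\Pr[E_u]\le72\,\ell\,I(X;Y)$.

*Step 6 (counting blocks).* A block without an exit either finishes the output or moves to a position divisible by a larger power of two. A run with $j$ exits thus has at most $(j+1)\ell$ blocks. By Step 5 and Lemma 4.4,
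$$\mathbb E[\mathbf 1_{\mathcal G}\cdot\text{number of blocks}]\le\ell\big(1+72\,\ell\,I(X;Y)\big)\le C\ell^2s\log(nV)$$
for an absolute constant $C$. Abort if the number of blocks exceeds $C\ell^2s\log(nV)/\delta$. By Markov's inequality, this adds at most $\delta$ to the error.

The total error is at most $4\delta$. Multiplying the cap on blocks by the costs in Steps 2 and 3 gives $W$. Each block uses $O(K+N^2/\delta)$ model calls. ∎

**Remark.** Under greedy decoding, one walk on the complete output suffices, since its endpoint reproduces that output. The message then has $\tilde O(s/\delta)$ bits.

## 5. Evaluation

We evaluate GEM analytically, against all black-box mechanisms, through three questions.

- **RQ1:** Can substantially fewer passes suffice?
- **RQ2:** Can the probes be chosen in advance?
- **RQ3:** Can true leakage replace influence?

**Setup.** Take uniform binary tokens, one action, and deterministic models $F:\{0,1\}^n\to\{0,1\}^{n+1}$. A mechanism receives $x$ and $F(x)$. It makes at most $m$ further queries, each returning all of $F(z)$. It may output anything, so it is more general than a monitor.

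The mechanism *preserves* $F$ if it outputs $F(X)$ with probability at least $\frac12$ for uniform $X$. It is *non-adaptive* if its queries depend only on $x$, $F(x)$ and its coins.

**Theorem 5.1 (Lower bounds).** *Suppose that such a mechanism is $B$-sound for every $F$, where $B\le n/16-2$ and $m+1\le e^{n/16}/8$.*

1. *If it preserves every model that depends on at most $k$ tokens, then $(m+1)!>(4/3)^k/8$. Thus $m=\Omega(k/\log k)$. These models have $\mathrm{Inf}\le k$.*
2. *If it does so non-adaptively, then $m>(4/3)^k/8$.*
3. *If it preserves every model with at most $2^k$ distinct outputs, then $m>2^k/8$. These models leak at most $k$ bits.*

The reason is that every sound mechanism must perform some erasure.

**Lemma 5.2 (Distant collisions are necessary).** *Let $g$ be a random function on $\{0,1\}^n$. Let $F=\varphi\circ g$, where $\varphi$ is a uniformly random injection from the range of $g$ into $\{0,1\}^{n+1}$. Suppose that a mechanism as in Theorem 5.1 preserves every such $F$. Then, with probability greater than $1/8$, it queries some $z$ with $g(z)=g(X)$ at Hamming distance greater than $n/4$ from $X$.*

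*Proof.* Suppose not. Draw $q=\lfloor e^{n/16}\rfloor$ independent uniform centres $c_1,\dots,c_q$, and introduce new symbols $\star_1,\dots,\star_q$.

Let $g'(z)=\star_j$ for the least $j$ such that $g(z)=g(c_j)$ and $z$ is within distance $n/4$ of $c_j$. If there is no such $j$, let $g'(z)=g(z)$. Let $\varphi'$ be a uniformly random injection from the range of $g$, together with the new symbols, into $\{0,1\}^{n+1}$. Put $F'=\varphi'\circ g'$.

Fix $j$. Let $F_j$ equal $\varphi'\circ g$, except that the class of $c_j$ under $g$ receives the label $\varphi'(\star_j)$. Then $(g,F_j,c_j)$ has the law of $(g,F,X)$ and is independent of the other centres. On input $c_j$ with oracle $F_j$, the mechanism outputs $\varphi'(\star_j)$ with probability at least $\frac12$.

The run with oracle $F'$ is identical unless one of two events occurs.

- Some query collides with $c_j$ under $g$ at distance greater than $n/4$. By assumption, this has probability at most $1/8$.
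- The input or some query is within distance $n/4$ of another centre. By Hoeffding's inequality, this has probability at most $(m+1)qe^{-n/8}\le1/8$.

So, with oracle $F'$, input $c_j$ yields $\varphi'(\star_j)$ with probability at least $\frac14$. These $q$ labels are distinct. The expected value of $\sum_v\max_xQ_x(v)$ for $F'$ is therefore at least $q/4$.

Since $e^{n/16}\ge8$, we have $q/4\ge\frac7{32}e^{n/16}>e^B$. This contradicts soundness. ∎

*Proof of Theorem 5.1.* For parts 1 and 2, let $g(z)=(z_{i_1},\dots,z_{i_k})$ with independent uniform indices. A fixed point at distance greater than $n/4$ from $x$ collides with $x$ with probability at most $(3/4)^k$. The label $F(x)$ is independent of $g$, so Lemma 5.2 and a union bound prove part 2.

For part 1, generate $\varphi$ lazily. Draw a random list of distinct labels, independently of $g$, and assign them in order as new values of $g$ appear. Fix this list, $x$ and the mechanism's coins.

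The answer to query $j$ is one of the first $j+1$ labels. So query $j$ has at most $j!$ possible values. All queries thus lie in a set of at most $(m+1)!$ points that does not depend on $g$. Lemma 5.2 gives $(m+1)!\,(3/4)^k>1/8$.

For part 3, let $g$ be a uniformly random function into a set of size $2^k$. Each new query collides with $x$ with probability $2^{-k}$. Hence $m2^{-k}>1/8$. ∎

The budget must also grow linearly in $s$. A model that copies $k$ uniform tokens has $\mathrm{Inf}\le2k$. Any mechanism that preserves it has $\sum_v\max_xQ_x(v)\ge V^k/2$.

> **Takeaway.** For one action and $\delta=\frac12$, GEM preserves every model of influence at most $k$ on uniform bits, with budget and worst-case pass count $O(k\log n)$. For $k$ up to a small constant times $n/\log n$, both are optimal up to logarithmic factors. Fixed probes need exponentially many passes, and so does preserving every model with $k$ bits of true leakage.

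These lower bounds concern query access to arbitrary models. They do not rule out faster methods that exploit a particular architecture.

## 6. Related Work

**Traditional IFC.** Sound and transparent black-box enforcement of noninterference is achieved by secure multi-execution [15]. Algehed and Flanagan study its cost [16]. We ask the corresponding question for a positive leakage budget. Privacy wrappers [17] likewise protect against untrusted black-box functions, with differential privacy as the goal.

**Agentic IFC.** GIF [1] supplies the idea that accumulated local sensitivity should measure flow. Sightline [2] shows that small sensitivity at one prompt cannot certify absence of flow, and gives a statistical guarantee under exchangeability.

Near access-freeness [5], DP-Fusion [6], ADLER [7] and ATTRACK [8] control likelihood ratios or divergences against a reference. GEM also ends with a likelihood comparison. It differs by searching for its reference, starting from the secret, and paying for that search. CaMeL [12] and FIDES [13] obtain isolation through system design, while Theorem 4.5 derives it from low influence.

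**Geometry and Information.** Logarithmic Sobolev and Bayesian Cramér–Rao inequalities bound information by averaged Fisher information [3], [4]. Lemma 4.4 is a standard argument of this kind. For deterministic functions of uniform bits, the phenomenon behind Corollary 4.2 is small-set expansion [11], [18]. These results concern random inputs. We know of no earlier monitor that is sound on all token inputs and preserves all low-influence models with a near-linear number of passes in the influence.

**Sampling and Simulation.** The invariant measure of the accepted states of a Metropolis chain is known [19]. Treating the generating input as an exact posterior sample also underlies bidirectional Monte Carlo [20]. Finding certificates by queries is studied for Boolean functions in [21].

Channel simulation can achieve communication close to the mutual information [22], but general sampling methods are exponentially expensive [23]. Cutting a transcript into blocks of bounded divergence and using rejection sampling comes from interactive compression [24]. Theorem 4.5 adds references that can be found and transmitted efficiently, together with a bound on how often they must be replaced.

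## 7. Conclusion

Local sensitivity can support a worst-case information flow policy over real tokens and complete trajectories. Erasure makes the policy sound for every model. Low influence on benign inputs makes erasure succeed, with a nearly optimal number of passes for a single action. The same walk yields an efficient isolation boundary.

The bounds are informative only when the influence is much smaller than the span length, and transparency requires a suitable model of benign inputs. We have run no experiments. How often deployed agents meet these conditions remains an empirical question.

## References

[1] A. Štorek, N. Holzer, Z. Zhang, S. Jana. GIF: Locally sound geometric information flow control for LLMs. arXiv:2606.23277, 2026.

[2] Z. Xu, Y. Li, R. Feng, H. Shen. Sightline: Calibrated data-flow summaries for LLM-integrated applications. arXiv:2611.26221, 2026.

[3] L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 1975.

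[4] E. Aras, K.-Y. Lee, A. Pananjady, T. Courtade. A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. *ISIT*, 2019.

[5] N. Vyas, S. Kakade, B. Barak. On provable copyright protection for generative models. *ICML*, 2023.

[6] R. Thareja, P. Nakov, P. Vepakomma, N. Lukas. DP-Fusion: Token-level differentially private inference for large language models. Preprint, 2025.

[7] L. Yuan et al. Answer-only disclosure: Private-context LLM assistance over Web APIs with a leakage ledger. arXiv:2610.38126, 2026.

[8] ATTRACK: Attribution-based taint tracking with provable bounds for agent security. arXiv:2612.25451, 2026.

[9] G. Smith. On the foundations of quantitative information flow. *FoSSaCS*, 2009.

[10] I. Issa, A. Wagner, S. Kamath. An operational approach to information leakage. *IEEE Trans. Inf. Theory*, 2020.

[11] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

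[12] E. Debenedetti et al. Defeating prompt injections by design. Preprint, 2025.

[13] M. Costa et al. Securing AI agents with information-flow control. Preprint, 2025.

[14] L. Birgé, P. Massart. Minimum contrast estimators on sieves: Exponential bounds and rates of convergence. *Bernoulli*, 1998.

[15] D. Devriese, F. Piessens. Noninterference through secure multi-execution. *IEEE S&P*, 2010.

[16] M. Algehed, C. Flanagan. Transparent IFC enforcement: Possibility and (in)efficiency results. *CSF*, 2020.

[17] E. Linder, S. Raskhodnikova, A. Smith, T. Steinke. Privately evaluating untrusted black-box functions. *STOC*, 2025.

[18] A. Bogdanov, E. Mossel. On extracting common random bits from correlated sources. *IEEE Trans. Inf. Theory*, 2011.

[19] R. Douc, C. Robert. A vanilla Rao–Blackwellization of Metropolis–Hastings algorithms. *Ann. Statist.*, 2011.

[20] R. Grosse, Z. Ghahramani, R. Adams. Sandwiching the marginal likelihood using bidirectional Monte Carlo. Preprint, 2015.

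[21] G. Blanc, C. Koch, J. Lange, L.-Y. Tan. The query complexity of certification. *STOC*, 2022.

[22] P. Harsha, R. Jain, D. McAllester, J. Radhakrishnan. The communication complexity of correlation. *IEEE Trans. Inf. Theory*, 2010.

[23] G. Flamich, L. Wells. Some notes on the sample complexity of approximate channel simulation. arXiv:2405.04363, 2024.

[24] B. Barak, M. Braverman, X. Chen, A. Rao. How to compress interactive communication. *STOC*, 2010.
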